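\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}[section]
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}_\tau}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\kl}{\kappa_{\mathrm{low}}}
\newcommand{\ku}{\kappa_{\mathrm{up}}}

\title{A Short Proof of the Corrected Nonasymptotic Bound\\
for Fused Lasso Penalized Huber Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huber regression with a fused lasso penalty estimates sparse, ordered coefficients under heavy-tailed noise. Xin, Xie and Xiao stated an $\ell_2$ error bound for it when the noise has $1+\delta$ moments. The usual proofs of such bounds control the gradient, the Hessian and the direction of the error separately. We instead apply Markov's inequality to a product, and find that the Huber gradient is uniformly close to a fixed linear map on a whole $\ell_1$ ball. The error bound then follows from one deterministic inequality. The theorem as printed is false: we show by examples that its constant and its eigenvalue hypothesis both need correction. We prove the corrected theorem with the same rate, moment assumption and range of tuning parameters. For a fixed design, a sample size linear in the sparsity suffices, in place of a quadratic one.
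\end{abstract}

\section{Introduction}\label{sec1}

When predictors have a natural order, as genes on a chromosome do, neighbouring coefficients are often expected to agree. Tibshirani et al.\ \cite{fused} introduced the fused lasso for this situation. Xin et al.\ \cite{XXX} combined it with the Huber loss to allow heavy-tailed noise. Their main result, \cite[Theorem 1]{XXX}, is a nonasymptotic bound on the estimation error. Shi and Xiao \cite{SX} later gave a dual algorithm for the estimator and quoted the bound without a new proof.

The closest theory concerns the plain lasso penalty. Sun et al.\ \cite{SZF}, building on Fan et al.\ \cite{FLSZ}, obtained the rate under $1+\delta$ moments. They bound the gradient at the true parameter, place the error in a cone, bound the Hessian from below on that cone, and compare Bregman divergences along a segment. Xin et al.\ follow this plan through four lemmas and import the gradient bound. Fan, Guo and Jiang \cite{FGJ}, who treat Markov-dependent data, simplified the deterministic part by removing the Bregman divergences. However, they still need a cone step, a Taylor expansion, and separate probability bounds for the gradient and the Hessian.

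We show that one probability bound is enough. The estimate usually made for the gradient at the true parameter extends, with no loss, to an entire ball around it (Lemma \ref{lem}). On that ball the problem behaves like penalized least squares with bounded noise. No concentration of the Hessian is needed, and a single inequality gives the cone, the error bound and the localization. The proof uses no outside result beyond elementary inequalities.

Several ingredients are borrowed. Bounding the exponential of a truncated variable by a function with known mean is Catoni's device \cite{Catoni}, and Sun et al.\ \cite{SZF} apply it at the true parameter. Viewing Huber regression as least squares with clipped responses is classical \cite{Huber}. The cone argument is that of Bickel et al.\ \cite{BRT}, and shrinking the estimator towards the truth is a standard use of convexity \cite{vdG,FLSZ}. What we add is that Catoni's majorant can be chosen independently of the parameter.

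We do not prove \cite[Theorem 1]{XXX} word for word, because it is false. Its statement omits a constant factor that appears in its proof, and its cone is too small unless the order $m$ of the eigenvalue condition, left unspecified there, is large enough. Theorem \ref{thm} gives the bound on a corrected cone. Corollary \ref{cor} keeps the printed cone constant and specifies $m$ instead.

Section \ref{sec2} defines the estimator and Section \ref{sec3} states the results. Section \ref{sec4} contains the counterexamples, on which the positive results do not depend. Section \ref{sec5} concludes, and the proofs are in the Appendix.

\begin{notation}
For $u\in\R^p$ and an index set $J$, the vector $u_J$ agrees with $u$ on $J$ and vanishes elsewhere. We write $e_j$ for the $j$th coordinate vector and $I$ for the identity matrix.
\end{notation}

\section{Estimation Method}\label{sec2}

We observe
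\[
y_i=x_i^\top\beta^*+\varepsilon_i,\qquad i=1,\dots,n,
\]
with independent errors of mean zero. The vectors $x_i\in\R^p$ are fixed and, as in \cite[Appendix A.1]{XXX}, normalized so that $\|x_i\|_\infty\le1$. The Huber function $h_\tau(x)$ equals $x^2/2$ for $|x|\le\tau$ and $\tau|x|-\tau^2/2$ otherwise. With $\lambda_2=b\lambda_1$ and $b\ge0$, put
\[
\cL(\beta)=\frac1n\sum_{i=1}^n h_\tau(y_i-x_i^\top\beta),\qquad
P(\beta)=\lambda_1\|\beta\|_1+\lambda_2\sum_{j=2}^p|\beta_j-\beta_{j-1}|.
\]
The estimator $\hat\beta$ is any minimizer of the convex function $\cL+P$.

\section{Statistical Theory}\label{sec3}

Let $\cS$ be the support of $\beta^*$, and let $s=|\cS|\ge1$. The moment assumption and the tuning parameters are those of \cite{XXX}.

\begin{condition}[Moments and Tuning]\label{con}
For some $\delta>0$, $v_\delta:=\max_i\E|\varepsilon_i|^{1+\delta}$ is finite. With $q=\min\{1+\delta,2\}$, $t>0$ and a positive $\tau_0\ge\nu_\delta:=\min\{v_\delta^{1/(1+\delta)},v_1^{1/2}\}$,
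\[
\tau=\tau_0(n/t)^{1/q},\qquad \lambda_1\ge4\tau_0(t/n)^{1-1/q}.
\]
\end{condition}

Since $L^q$ norms increase with $q$, we have $\nu_\delta=\max_i(\E|\varepsilon_i|^q)^{1/q}$. The condition therefore gives
\begin{equation}\label{tuning}
\E|\varepsilon_i/\tau|^q\le t/n,\qquad \lambda_1\ge4\tau t/n,
\end{equation}
which is all that we use. The Gram matrix and the Hessian of the loss are
\[
S_n=\frac1n\sum_{i=1}^n x_ix_i^\top,\qquad
H_\tau(\beta)=\frac1n\sum_{i=1}^n x_ix_i^\top\,\mathbf 1\{|y_i-x_i^\top\beta|\le\tau\}.
\]

The fusion term couples each coordinate to its neighbours, so the cone has to take the neighbours of $\cS$ into account.

\begin{definition}[Restricted Eigenvalue]
Let $T$ be the set of indices at distance at most one from $\cS$. Put
\[
k=|T|\le3s,\qquad c=3+4b,\qquad
\cK=\{u\in\R^p:\|u_{T^c}\|_1\le c\|u_T\|_1\}.
\]
A matrix $H$ satisfies $\mathrm{RE}(\kappa)$, where $\kappa>0$, if $u^\top Hu\ge\kappa\|u\|_2^2$ for all $u\in\cK$.
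\end{definition}

The next lemma is the only probabilistic step.

\begin{lemma}[Uniform Linearization]\label{lem}
Under Condition \ref{con}, with probability at least $1-2pe^{-t}$,
\begin{equation}\label{event}
\|\nabla\cL(\beta^*+u)-S_nu\|_\infty\le\lambda_1/2
\qquad\text{for all $u$ with }\|u\|_1\le\tau/4.
\end{equation}
\end{lemma}

Xin et al.\ assume eigenvalue conditions on both $S_n$ and $H_\tau$. The theorem below works from either one.

\begin{theorem}\label{thm}
Assume Condition \ref{con}, and let $r>c(c+1)\lambda_1k/(2\kappa)$. On the event \eqref{event}, which has probability at least $1-2pe^{-t}$, we have
\begin{equation}\label{bound}
\|\hat\beta-\beta^*\|_2\le\frac{c}{2}\,\lambda_1\kappa^{-1}\sqrt{k}
\le(3+4b)\,\lambda_1\kappa^{-1}\sqrt s
\end{equation}
whenever at least one of the following holds:
\begin{itemize}
\item[(i)] $S_n$ satisfies $\mathrm{RE}(\kappa)$ and $r\le\tau/4$;
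\item[(ii)] $H_\tau(\beta)$ satisfies $\mathrm{RE}(\kappa)$ for all $\beta$ with $\|\beta-\beta^*\|_1\le r$.
\end{itemize}
\end{theorem}

For the smallest admissible $\lambda_1$, the bound reads
\[
\|\hat\beta-\beta^*\|_2\le4c\,\tau_0\kappa^{-1}\sqrt s\,(t/n)^{\min\{\delta/(1+\delta),\,1/2\}},
\]
which is the rate announced in \cite{XXX}. For this $\lambda_1$, a radius $r$ as in (i) exists as soon as
\[
n>8c(c+1)\kappa^{-1}kt.
\]
This is linear in $s$. The fixed-design results \cite[Theorem 1]{XXX} and \cite[Theorem 3]{SZF} require $n$ of order at least $s^2t$.

We now compare with the printed statement. For an integer $m\ge s$, let
\[
\cC(m,c_0)=\{u:\|u_{J^c}\|_1\le c_0\|u_J\|_1\text{ for some }J\supseteq\cS\text{ with }|J|\le m\}.
\]
The definition in \cite{XXX} writes ``$\forall J$''. Taken literally, this reduces to $J=\cS$ and leaves $m$ without a role, so we read it as letting $J$ range over all such sets. Section \ref{sec4} refutes the printed theorem under both readings. Conditions 3.2 and 3.3 of \cite{XXX} require
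\begin{equation}\label{printedRE}
\kl\|u\|_2^2\le u^\top Hu\le\ku\|u\|_2^2\qquad\text{for all }u\in\cC(m,c_0),
\end{equation}
respectively for every $H=H_\tau(\beta)$ with $\|\beta-\beta^*\|_1\le r$, and for $H=S_n$. There $c_0=(2bd+3)/(2bd+1)$, where $b>0$ and $d=2$ is the $\ell_\infty$ operator norm of the difference matrix. Given also $r\gtrsim\lambda_1\kl^{-1}s$ and $n\ge c_3m^2t$ for a large constant $c_3$, the claim is that
\begin{equation}\label{printed}
\|\hat\beta-\beta^*\|_2\le C\lambda_1\kl^{-1}\sqrt s
\end{equation}
with probability at least $1-(2p+1)e^{-t}$. The statement has $C=1$. The proof arrives at
\[
C=\frac{4(2bd+3)(bd+1)}{2bd+1}>2c
\]
and drops this factor in its last display. Once $m$ is specified, Theorem \ref{thm} recovers that inequality with a smaller constant.

\begin{corollary}\label{cor}
Assume Condition \ref{con}. Let $c_0\ge0$ be arbitrary, for instance the printed value, and let
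\[
m\ge(3+108c^2\ku/\kl)\,s,\qquad r\ge4c(c+1)\lambda_1\kl^{-1}s.
\]
On the event \eqref{event}, if \eqref{printedRE} holds for every $H=H_\tau(\beta)$ with $\|\beta-\beta^*\|_1\le r$, then \eqref{printed} holds with $C=2c$.
\end{corollary}

The corollary needs neither the condition on $S_n$ nor the assumption $n\ge c_3m^2t$.

\section{Counterexamples to the Printed Statement}\label{sec4}

Both examples use independent uniform signs $\varepsilon_i=\pm1$, with $\delta=\tau_0=r=1$, $\tau=\sqrt{n/t}$ and $\lambda_1=4\sqrt{t/n}$. Given $p$, fix $t$ so that $(4p+1)e^{-t}<1/2$. The design consists of $n/p$ stacked copies of a symmetric $p\times p$ matrix $A$ with eigenvalues in $(0,1]$. Thus $\|x_i\|_\infty\le1$, and $S_n=A^2/p$ is nonsingular.

If $n>4t$ and $\|\beta-\beta^*\|_1\le1$, every residual has size at most $2<\tau$. Hence $H_\tau(\beta)=S_n$, and the two conditions in \eqref{printedRE} coincide. For fixed $m$ and $\kl$, the printed requirements on $r$ and $n$ hold for all large $n$, whatever their constants.

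\subsection{The Constant Cannot Be One}

Let $b>0$, $p=3$, $A=I$ and $\beta^*=e_2$. Then \eqref{printedRE} holds on all of $\R^3$ with $\kl=\ku=1/3$. For large $n$, Theorem \ref{thm} gives $\|\hat\beta-\beta^*\|_1<1/2$ with probability at least $1-6e^{-t}$. In that case $\hat\beta_2>\max\{0,\hat\beta_1,\hat\beta_3\}$, and differentiating the objective in $\beta_2$ gives
\[
\tfrac13(\hat\beta_2-1)=\frac1n\sum_{i=1}^n x_{i2}\varepsilon_i-(1+2b)\lambda_1.
\]
The sum is nonpositive with probability at least $1/2$. Therefore
\[
\|\hat\beta-\beta^*\|_2\ge(1+2b)\lambda_1\kl^{-1}\sqrt s
\]
with probability at least $1/2-6e^{-t}>7e^{-t}$. So \eqref{printed} requires $C\ge1+2b$. In particular, the constant $3+4b$ in \eqref{bound} is within a factor of three of the best possible.

\subsection{A Larger Constant Is Not Enough}

Suppose that $\beta^0$ has support $\cS$ and that some $v\notin\cC(m,c_0)$ satisfies
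\[
\gamma:=P(\beta^0)-P(\beta^0+v)>0.
\]
Let $Q$ be the orthogonal projection onto $v^\perp$. For $M\ge1$ take
\[
A=Q+M^{-1}(I-Q),\qquad \beta^*=M\beta^0.
\]
The cone is closed and contains neither $v$ nor $-v$, so $\|Qu\|_2$ has a positive minimum over its unit vectors. Hence \eqref{printedRE} holds with $\ku=1/p$ and some $\kl>0$ independent of $M$. Fix $n$ large.

Since $A(Mv)=v$, we have $\cL(\beta^*+Mv)\le B:=(1+\|v\|_\infty)^2/2$. Optimality gives $P(\hat\beta)\le B+P(\beta^*+Mv)$. As $P$ is a norm,
\[
P(\hat\beta-\beta^*)\ge P(\beta^*)-P(\hat\beta)\ge\gamma M-B.
\]
Thus the error tends to infinity with $M$ for every outcome of the noise, while the right side of \eqref{printed} stays fixed. Such pairs $(\beta^0,v)$ exist in the following cases.

(i) Let $b\ge1$ and fix any $m\ge1$. For every $d>0$, the printed $c_0$ is less than $3\le1+2b$. Choose $\alpha\in(c_0,1+2b)$, and set $\beta^0=e_2$ and $v=(\alpha/p)(1,\dots,1)^\top-e_2$ with $p\ge3$. Then $\gamma=(1+2b-\alpha)\lambda_1>0$. Every admissible $J$ has
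\[
\|v_J\|_1\le1+\alpha m/p,\qquad \|v_{J^c}\|_1\ge\alpha(1-m/p).
\]
For large $p$, therefore, $v$ lies outside the cone under either reading. So the lower bound on $m$ in Corollary \ref{cor} cannot simply be omitted.

(ii) Let $b>1/2$, $\beta^0=(1,0,1)^\top$ and $v=e_2$. Then $\gamma=(2b-1)\lambda_1>0$ and $v_\cS=0$. Under the literal reading $J=\cS$, the claim thus fails for every value of $c_0$. This is why $\cK$ is built on $T$.

The faulty step in \cite{XXX} is part (iii) of the proof of Lemma 3.4. It equates the total variation of $\hat\beta_{\cS^c}$ with $d\|\hat\beta_{\cS^c}\|_1$, which is only an upper bound.

\section{Conclusion}\label{sec5}

On an $\ell_1$ ball of radius $\tau/4$, the Huber gradient stays within $\lambda_1/2$ of a fixed linear map. This reduces the corrected theorem of Xin et al.\ to the basic inequality for penalized least squares. The lemma does not involve the form of the penalty, so it is available for other convex penalties. It does rely on bounded predictors, and we have not treated unbounded designs.

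\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem}}

\begin{proof}
Let $\|u\|_1\le\tau/4$. Put $a_i=\varepsilon_i/\tau$ and $z_i=x_i^\top u/\tau$, so that $|z_i|\le1/4$. Then
\begin{equation}\label{identity}
S_nu-\nabla\cL(\beta^*+u)=\frac\tau n\sum_{i=1}^n w_ix_i,
\end{equation}
where $w_i=z_i+h_1'(a_i-z_i)$ is the point of $[z_i-1,z_i+1]$ nearest to $a_i$. Dropping the index, we claim that
\begin{equation}\label{scalar}
e^{xw}\le1+xa+|a|^q\qquad\text{for }|x|\le1.
\end{equation}

By convexity in $x$ and the symmetry $(a,z,w)\mapsto(-a,-z,-w)$, it suffices to treat $x=1$. As $1\le q\le2$, it is enough to show that $e^w\le f(a):=1+a+\min\{|a|,a^2\}$. The function $f$ is at least $3/4$ everywhere and increases on $[0,\infty)$. Also $e^y\le f(y)$ for $y\le5/4$. Indeed, this says $e^y\le1$ for $y\le-1$, $e^y\le1+y+y^2$ on $[-1,1]$, and $e^y\le1+2y$ on $[1,5/4]$; the last follows by convexity from $e<3$ and $e^{5/4}<7/2$. There are three cases.
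\begin{itemize}
\item If $w=a$, then $a\le5/4$, so $e^w\le f(a)$.
\item If $w<a$, then $w=z+1\in[3/4,5/4]$, so $e^w\le f(w)\le f(a)$.
\item If $w>a$, then $w=z-1\le-3/4$, so $e^w<3/4\le f(a)$.
\end{itemize}
This proves \eqref{scalar}. Multiplying over $i$ gives, for each $j$ and each sign,
\[
\exp\Big(\pm\sum_{i=1}^n x_{ij}w_i\Big)\le Z_j^\pm:=\prod_{i=1}^n\big(1\pm x_{ij}a_i+|a_i|^q\big).
\]
The positive variables $Z_j^\pm$ do not depend on $u$. By independence, $\E a_i=0$ and \eqref{tuning}, each has mean at most $(1+t/n)^n\le e^t$. By Markov's inequality, all $2p$ of them are at most $e^{2t}$ with probability at least $1-2pe^{-t}$. On that event, for all $u$ in the ball, every coordinate of \eqref{identity} has size at most $2\tau t/n\le\lambda_1/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm}}

\begin{proof}
Let $u=\theta(\hat\beta-\beta^*)$, where $\theta\in(0,1]$ is the largest value with $\|u\|_1\le r$. In case (i) put $H=S_n$. In case (ii) put $H=\int_0^1H_\tau(\beta^*+lu)\,dl$, so that $Hu=\nabla\cL(\beta^*+u)-\nabla\cL(\beta^*)$. In both cases $H$ is positive semidefinite and satisfies $\mathrm{RE}(\kappa)$. Applying \eqref{event} at $u$ in case (i), and at $0$ in case (ii), gives
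\begin{equation}\label{a}
\|\nabla\cL(\beta^*+u)-Hu\|_\infty\le\lambda_1/2.
\end{equation}

The convex function $\cL+P$ is nonincreasing along the segment from $\beta^*$ to its minimizer $\hat\beta$. Its directional derivative at $\beta^*+u$ in the direction $-u$ is therefore nonnegative. By convexity of $P$,
\begin{equation}\label{b}
\langle\nabla\cL(\beta^*+u),u\rangle\le P(\beta^*)-P(\beta^*+u)
\le\lambda_1\big(\|u_T\|_1-\|u_{T^c}\|_1\big)+2\lambda_2\|u_T\|_1.
\end{equation}
For the last term, note that adding $u$ can reduce $|\beta_j^*-\beta_{j-1}^*|$ only if this difference is nonzero. Then both $j-1$ and $j$ lie in $T$, and the reduction is at most $|u_{j-1}|+|u_j|$.

Together, \eqref{a} and \eqref{b} give
\begin{equation}\label{basic}
0\le u^\top Hu\le\frac{\lambda_1}{2}\big(c\|u_T\|_1-\|u_{T^c}\|_1\big).
\end{equation}
Hence $u\in\cK$, and so $\kappa\|u\|_2^2\le\frac12c\lambda_1\sqrt k\,\|u\|_2$. It follows that
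\[
\|u\|_2\le\frac{c\lambda_1\sqrt k}{2\kappa},\qquad
\|u\|_1\le(c+1)\sqrt k\,\|u\|_2<r.
\]
The strict inequality forces $\theta=1$. Thus $u=\hat\beta-\beta^*$, and \eqref{bound} follows since $k\le3s$.
\end{proof}

\begin{remark}
If $b<1/4$, the neighbours of $\cS$ can be avoided. Bound the reduction of the fusion term by $2\lambda_2\|u\|_1$. The bracket in \eqref{basic} then becomes $c\|u_\cS\|_1-(1-4b)\|u_{\cS^c}\|_1$. So \eqref{bound} holds with $k=s$ for the cone over $\cS$ with constant $c'=(3+4b)/(1-4b)$, provided $r>c(c'+1)\lambda_1s/(2\kappa)$. The printed $c_0$ differs from $c'$ by the sign in the denominator.
\end{remark}

\subsection{Proof of Corollary \ref{cor}}

\begin{proof}
We check that a positive semidefinite $H$ obeying \eqref{printedRE} satisfies $\mathrm{RE}(4\kl/9)$, using the block decomposition of \cite{CRT,BRT}. Let $u\in\cK$ and $\ell=m-3s$. Order $T^c$ by decreasing $|u_j|$ and cut it into blocks $B_1,B_2,\dots$ of size $\ell$, the last possibly smaller. Since $\|u_{B_{i+1}}\|_2\le\|u_{B_i}\|_1/\sqrt\ell$,
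\[
\sigma:=\sum_{i\ge2}\|u_{B_i}\|_2\le\frac{\|u_{T^c}\|_1}{\sqrt\ell}
\le c\sqrt{3s/\ell}\,\|u\|_2\le\frac16\sqrt{\kl/\ku}\,\|u\|_2.
\]
The vectors $u_{T\cup B_1}$ and $u_{B_i}$ lie in $\cC(m,c_0)$, since each is supported in a set of size at most $m$ that contains $\cS$. By the triangle inequality,
\[
\|H^{1/2}u\|_2\ge\sqrt{\kl}\,(\|u\|_2-\sigma)-\sqrt{\ku}\,\sigma\ge\tfrac23\sqrt{\kl}\,\|u\|_2.
\]
Now apply Theorem \ref{thm}(ii) with $\kappa=4\kl/9$ and $k\le3s$. The condition on $r$ holds because $27/8<4$, and the resulting constant is at most $(9\sqrt3/8)\,c<2c$.
\end{proof}

\end{document}
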